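# Nesting Linear Real Arithmetic without an Arithmetic Solver

Claude

*Autonomous unpublished manuscript*

**Abstract.** Echenim and Peltier combine an instantiation procedure for the indices of arrays with a *nesting-complete* procedure for their elements. When the elements are numbers, arithmetic is left to an external solver. We show that, for linear real arithmetic, this solver can be replaced by axioms. There is one finite set of function-free clauses, with auxiliary predicates, that holds in an expansion of $(\mathbb R,+,<)$ and whose finite models all map into $\mathbb Q$, preserving addition and order. This yields a nesting-complete procedure of polynomial size. It also shows that linear programming feasibility, presented by constraints $x+y=z$, $x\le y$ and $x=1$, is definable in strict NP. The proof relies on two published constructions of randomness extractors. Integer elements and multiplication are not covered.

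## 1 Introduction

Many verification problems involve two theories, one for the indices of a data structure and one for its contents. For example, the formula
$$\forall i,j\quad i\le j\;\Rightarrow\; a(i)+b(j)\le a(j)+b(i)$$
has a guard on integer indices and a linear constraint on real elements. Echenim and Peltier [EP] call these the *base* and the *nesting* theory. They show how to combine instantiation procedures for the two into a complete procedure for such formulas.

Their nesting theories are of two kinds. For pure first-order logic, instantiation does the work. For arithmetic, the nesting procedure is the identity, and the ground instances are passed to an arithmetic solver. We ask whether the second kind can be reduced to the first:

> Can linear real arithmetic be replaced by finitely many clauses on uninterpreted symbols, together with a terminating nesting-complete instantiation procedure?

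The conditions of [EP] make this demanding. A nesting-complete procedure must be monotonic, and invariant under arbitrary replacements of index terms. In particular, one may replace all index terms of a sort by the same constant. Hence, on the instances of a fixed finite clause set, a terminating procedure can generate only finitely many shapes of terms, however many indices there are. It cannot form longer and longer sums, or introduce more and more numerals for the digits of a solution. Yet the unsatisfiability of a linear system may depend on all its constraints, and on coefficients of exponential size.

We prove that the answer is positive. Theorem 6 provides a finite set $\mathcal A$ of clauses without function symbols, and it suffices to instantiate $\mathcal A$ with the terms that already occur in the problem. We derive three consequences.

1. Linear real arithmetic can be nested with no solver for the elements beyond ground equality reasoning (Theorem 17 and Proposition 18).
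2. Over any base theory, clauses on arrays with linear arithmetic on the elements translate in polynomial time into clauses on Boolean arrays with the same guards (Corollary 19).
3. Feasibility of linear constraints over $\mathbb R$, for any fixed finite set of constraint types with rational coefficients, is definable in strict NP (Corollary 20).

In the first two statements only indices are quantified, and the elements range over an ordered abelian group. If there are infinitely many indices, this group need not be Archimedean. The same is true of the real closed fields used in [EP].

### Comparison with Related Work

The decision procedures for array properties in [BMS] and [EP] assume a solver for the element theory. Local theories [Gan] and local theory extensions [Sof] are axiom sets for which instantiation with the terms of the input is complete. When they are applied to arithmetic, it normally serves as the background theory. Here it is the theory being axiomatized.

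Arithmetic can be encoded in propositional logic by variable elimination [Str] or by bounding the size of solutions [SB]. These encodings are computed from a whole ground formula. They are not instances of a fixed clause set, and they do not apply to clauses quantified over infinitely many indices.

The closest negative result is due to Scott and Suppes [SS]. They proved that the finite structures representable by the comparison of real differences, $x-y\le z-w$, cannot be characterized by a universal sentence. We show that they can be, once auxiliary predicates are allowed.

Strict NP (SNP) consists of the classes of finite structures defined by sentences $\exists\bar R\,\forall\bar x\,\varphi$, where $\bar R$ are predicates and $\varphi$ is quantifier-free. Every problem in NP is polynomial-time equivalent to one in SNP [FV], but this changes the problem. Fagin's theorem [Fag] keeps the problem, but uses existential first-order quantifiers. The definition of linear programming in fixed-point logic with counting [ADH] does not give universal axioms either. We are not aware of an earlier definition of linear programming in SNP.

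Our main combinatorial step, Lemma 10, constructs a kind of zero-error disperser. It cites the extractors of [GUV] and [Li23], and borrows several known ideas:

- positions of first difference, from the stepping-up method [EHR];
- the use of a disperser's output as a seed [GS];
- Feige's lightest-bin selection [Fei], which Li applied to extractors [Li13];
- the use of non-malleability to obtain almost independent values, as in [CZ].

What we add is a dichotomy on the number of outcomes of the lightest-bin selection. We then use the disperser to force a long successor chain into every finite model of a universal theory.

### Organization of the Paper

Section 2 recalls the framework and states the two extractor theorems. Section 3 states the main theorem and proves it through a series of lemmas. Section 4 contains the applications, and Section 5 discusses the limits of the method.

## 2 Preliminaries

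### 2.1 Syntax and Semantics

We work in many-sorted first-order logic with equality, and all sorts are nonempty. Variables in clauses are universally quantified. A quantifier-free formula stands for the clauses of its conjunctive normal form. A clause is *function-free* if it contains no function or constant symbol.

Logarithms are in base 2, and $[n]=\{0,\dots,n-1\}$. Strings are binary, and $\mathbb B=\{0,1\}^{\mathbb N}$. The prefix of length $\ell$ of a string or sequence $x$ is written $x{\upharpoonright}\ell$. This notation extends to tuples and to sets. For $x\ne x'$, we write $\delta(x,x')$ for the first position, counted from $0$, at which they differ.

### 2.2 Specifications and Instantiation Procedures

Following [EP], a *specification* consists of a class of interpretations and a class of clause sets. Sorts are divided into *base* and *nesting* sorts, and a function with a base result has only base arguments. In the hierarchic expansion $\mathcal N[\mathcal B]$, each clause is the disjunction of a clause of $\mathcal B$, its *base part*, and a clause of $\mathcal N$. The only base terms allowed in the latter are variables.

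**Definition 1** ([EP]). Consider the sets $S$ obtained from a clause set of $\mathcal N$ by instantiating base variables with ground terms, each clause in any number of ways. Let $\Theta$ map each such $S$ to a set of ground instances of its clauses. Then $\Theta$ is *nesting-complete* if:

1. $S$ and $\Theta(S)$ are equisatisfiable in $\mathcal N$;
2. $\alpha(\Theta(S))\subseteq\Theta(\alpha(S))$ for every sort-preserving replacement $\alpha$ of ground base terms by ground base terms;
3. $S\subseteq S'$ implies $\Theta(S)\subseteq\Theta(S')$.

It is *terminating* if it maps finite sets to finite sets.

**Definition 2.** The nesting specification $\mathcal L$ has one nesting sort, $\mathtt{real}$. Its symbols are $0,1,+,<$ and *array symbols*. An array symbol is a free function symbol with zero or more base arguments and a real result. Clauses contain no variable of sort $\mathtt{real}$. This sort is interpreted as an ordered abelian group in which $0<1$.

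Subtraction and rational coefficients are treated as abbreviations. A finite set of ground clauses that is satisfiable in such a group is satisfiable in $\mathbb Q$, by quantifier elimination in the divisible hull. By compactness, requiring a real closed field in place of a group would not change which clause sets are satisfiable.

**Example 3.** Let the base theory be Presburger arithmetic. The clause
$$i<j\wedge i'<j'\;\Rightarrow\; a(i,i')+a(j,j')<a(i,j')+a(j,i')$$
belongs to $\mathcal L[\mathcal B]$. It says that $a$ is a strict Monge matrix.

### 2.3 Extractors

Distances between distributions are total variation distances. A random variable has *min-entropy* at least $h$ if it takes each value with probability at most $2^{-h}$. We use the following special cases of published theorems, with seeds padded and outputs truncated as needed.

**Theorem 4** ([GUV, Theorem 1.5]). *There are an integer $c_0\ge1$ and a polynomial-time algorithm computing, for all $1\le m\le n/2$, a function*
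$$E_{n,m}:\{0,1\}^n\times\{0,1\}^{c_0\lceil\log n\rceil}\to\{0,1\}^m$$
*with the following property. If $y$ is uniform on a set of at least $2^{2m}$ strings and the seed $r$ is uniform and independent of $y$, then $E_{n,m}(y,r)$ is within $1/100$ of uniform.*

**Theorem 5** ([Li23, Theorem 1.11]). *There are a constant $\beta>0$ and a polynomial-time algorithm computing, for all large $n$, a function*
$$F_n:\{0,1\}^n\times\{0,1\}^n\to\{0,1\}^{\lfloor\beta n\rfloor}$$
*with the following property. Let $A,B$ be independent, each of min-entropy at least $3n/4$, and let $f,g:\{0,1\}^n\to\{0,1\}^n$ have no fixed points. Then*
$$\bigl(F_n(A,B),\,F_n(f(A),g(B))\bigr)\quad\text{and}\quad\bigl(U,\,F_n(f(A),g(B))\bigr)$$
*are within $2^{-\beta n}$ of each other, where $U$ is uniform and independent of $(A,B)$.*

In particular, $F_n(A,B)$ is within $2^{-\beta n}$ of uniform.

## 3 Finitely Many Axioms for Linear Arithmetic

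Let $\mathrm{Add}$ be a ternary predicate symbol, interpreted in $\mathbb R$ as the graph of addition. Our main result is the following.

**Theorem 6.** *There is a finite set $\mathcal A$ of function-free clauses on the single sort $\mathtt{real}$, using equality, $\mathrm{Add}$, $<$ and auxiliary predicates, such that:*

1. *the structure $(\mathbb R,\mathrm{Add},<)$ can be expanded to a model of $\mathcal A$;*
2. *in every finite model $J$ of $\mathcal A$, the relation $<$ is a strict total order, and there is a strictly increasing map $h:J\to\mathbb Q$ with $h(u)+h(v)=h(w)$ whenever $J\models\mathrm{Add}(u,v,w)$.*

The axioms describe binary digits of ratios of real numbers. The difficulty is that a universal sentence cannot say that every digit position has a successor. We arrange instead that, as long as there are many distinct values, the next position is denoted by a term built from a bounded number of them. A finite model must therefore reach a precision at which it has few distinct values. At that precision, approximate solvability implies exact solvability.

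### 3.1 Obtaining Numbers from Sets of Strings

**Definition 7.** A set $X\subseteq\{0,1\}^\ell$ is *rich* if $|X{\upharpoonright}j|>j/8$ for every $j\le\ell$.

Suppose that a set $Y(X)$ of strings or integers is assigned to each rich set $X$ of sufficiently large length $\ell$. We say that $Y$ is *obtainable* if there are a constant $k$ and a polynomial-time function $f$ on $k$-tuples of strings of equal length such that
$$Y(X)\subseteq f(X^k)$$
for all sufficiently large $\ell$ and all rich $X\subseteq\{0,1\}^\ell$.

The function $f$ does not depend on $X$. The assignment $X\mapsto Y(X)$ is arbitrary and need not be computable. A single value is called obtainable if its singleton is.

The set $X$ itself is obtainable. If $Y_1,\dots,Y_j$ are obtainable, with $j$ constant, and $g$ is computable in time polynomial in $\ell$, then any subset of $g(Y_1\times\dots\times Y_j)$ is obtainable. Indeed, one can use a separate tuple of strings for each argument. We use this closure property throughout, and let functions return $0$ on unsuitable arguments.

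**Lemma 8.** *For every constant $c\in\mathbb N$, the set $[\lceil\log\ell\rceil^c]$ is obtainable.*

*Proof.* Put $\lambda=\lfloor\sqrt{\log\ell}\rfloor$. Let $D$ be the set of positions below $2^\lambda$ of the form $\delta(x,x')$ with $x,x'\in X$. This set is obtainable. Two members of $X$ with different prefixes of length $2^\lambda$ differ at a position in $D$. Richness gives $2^{|D|}>2^\lambda/8$, so $|D|\ge\lambda-2$.

Colour the four-element subsets of $[2^\lambda]$ independently and uniformly with colours from $[\lambda]$. A *defect* is a pair consisting of a set of $\lambda-2$ positions and a colour that none of its four-element subsets receives. For large $\lambda$, the expected number of defects is at most
$$2^{\lambda^2}\,\lambda\,(1-1/\lambda)^{\binom{\lambda-2}{4}}<1.$$

Fix the colours one at a time, always taking the first colour that does not increase the conditional expectation. This produces a colouring without defects. Each conditional expectation is a sum of $2^{O(\lambda^2)}=\ell^{O(1)}$ explicit terms, so the colouring is computable in time polynomial in $\ell$.

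Every colour occurs on a subset of $D$. Thus $[\lambda]$ is obtainable. The statement follows by using $2c+1$ digits in base $\lambda$. ∎

**Lemma 9.** *Let $Y$ be an obtainable set of strings of a common length $b=O(\log\ell)$. For every constant $C\in\mathbb N$, the set $[\,C|Y|\,]$ is obtainable.*

*Proof.* The case $|Y|<4$ is covered by Lemma 8. One more obtainable bit can indicate whether this case applies.

Otherwise put $m=\lfloor\frac12\log|Y|\rfloor$, so that $1\le m\le b/2$. By Lemma 8, the number $m$ is obtainable. So are all the seeds of $E_{b,m}$, since there are at most $(2b)^{c_0}$ of them. Hence the set
$$Z=\{E_{b,m}(y,r)\mid y\in Y,\ r\text{ a seed}\}$$
is obtainable.

By Theorem 4, $Z$ contains more than half of $\{0,1\}^m$. Every string of length $m$ is therefore the bitwise exclusive or of two members of $Z$, and $[2^m]$ is obtainable. Since $|Y|<2^{2m+2}\le2^{4m}$, a constant number of digits in base $2^m$ suffices. ∎

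**Lemma 10.** *The set $[\ell^2]$ is obtainable.*

*Proof.* We will obtain a seed for which the extractor of Theorem 4 takes many values on concatenations of members of $X$. Lemma 9 will then apply.

*Step 1: parameters.* Fix an integer $K\ge15$ with $\beta K\ge3$, and put
$$t=8Kc_0,\qquad s=2c_0\lceil\log\ell\rceil,\qquad R=2^s,\qquad m=Ks.$$
Note that $t$ is constant and that $\ell^2\le R\le\ell^{O(1)}$.

View $W=X^t$ as a set of strings of length $t\ell$. For large $\ell$ we have $|W|>(\ell/8)^t\ge2^{2m}$, and the seeds of $E_{t\ell,m}$ have length at most $s$. Pad them to length $s$, and write
$$a_r(w)=E_{t\ell,m}(w,r)\qquad(w\in W,\ r\in\{0,1\}^s).$$

*Step 2: good seeds.* Call a string *heavy for $r$* if $a_r(w)$ takes this value with probability greater than $2^{2s-m}$, for $w$ uniform in $W$. At most $2^{m-2s}$ strings are heavy for a given seed, so at most $2^{m-s}$ are heavy for some seed. Let
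$$W_r=\{w\in W\mid a_r(w)\text{ is not heavy for }r\}.$$
By Theorem 4,
$$\Pr_{w,r}[w\notin W_r]\le2^{-s}+1/100\le1/50.$$

Call $r$ *good* if $|W_r|\ge|W|/2$. By Markov's inequality, at most a fraction $1/25$ of the seeds are not good. Every good seed satisfies
$$|a_r(W)|\ge2^{m-2s-1}\ge\ell^2.\tag{1}$$

Let $\omega=(w,w')$ be uniform in $W^2$. Call $r$ *active for $\omega$* if $r$ is good and $w,w'\in W_r$. The expected fraction of inactive seeds is at most $1/25+2/50=2/25$. Hence
$$\Pr_\omega[\text{fewer than }R/2\text{ seeds are active}]\le4/25.\tag{2}$$

*Step 3: labels.* Define the *label* $z_r(\omega)$ of a seed $r$ to be the first $s$ bits of
$$F_{m+s}\bigl(a_r(w)\,r,\ a_r(w')\,r\bigr),$$
where juxtaposition denotes concatenation. The error in Theorem 5 is $2^{-\beta(m+s)}\le R^{-3}$.

Fix a string $u$ of length $i\le s$. Let $\mathcal E_u$ be the event that at least $R/2$ seeds are active and that no active seed has a label beginning with $u$. We claim that
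$$\Pr[\mathcal E_u]\le16\cdot2^{i-s}.\tag{3}$$

Put $p=2^{-i}$ and
$$\Delta_r=\mathbf 1[r\text{ is active}]\cdot\bigl(\mathbf 1[z_r\text{ begins with }u]-p\bigr).$$
We first show that $|\mathbb E\,\Delta_r\Delta_{r'}|\le R^{-2}$ for $r\ne r'$. We may assume that both seeds are good. Put $V=W_r\cap W_{r'}$. The product has absolute value at most $1$ and vanishes outside $V^2$. This gives the bound if $|V|\le|W|/R$.

Otherwise, condition on $\omega\in V^2$, so that $w$ and $w'$ are independent and uniform in $V$. Put
$$A=a_r(w)\,r,\quad A'=a_{r'}(w)\,r',\quad B=a_r(w')\,r,\quad B'=a_{r'}(w')\,r'.$$
Each value of $A$, and each value of $B$, has probability at most $R\cdot2^{2s-m}$. Their min-entropies are thus at least $(K-3)s\ge\frac34(m+s)$.

Define a random function $f$ as follows. For each $a$ in the support of $A$, draw $f(a)$ from the distribution of $A'$ given $A=a$. Outside this support, let $f$ flip the first bit. Since $r\ne r'$, the function $f$ has no fixed point. Define $g$ from $(B,B')$ in the same way, taking $f,g,A,B$ mutually independent. Then $(A,f(A),B,g(B))$ has the same distribution as $(A,A',B,B')$.

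Apply Theorem 5 to each fixed pair $(f,g)$ and average. It follows that $(z_r,z_{r'})$ is within $R^{-3}$ of a pair whose first component is uniform and independent of the second. For such a pair the product has expectation zero. Hence $|\mathbb E\,\Delta_r\Delta_{r'}|\le2R^{-3}\le R^{-2}$.

For a good seed $r$, the same entropy bound holds on $W_r^2$. Conditionally on $r$ being active, $z_r$ is therefore within $R^{-3}$ of uniform. This gives $\mathbb E\,\Delta_r^2\le p+R^{-3}+p^2\le3p$. As $Rp\ge1$, we get
$$\mathbb E\Bigl(\sum_r\Delta_r\Bigr)^2\le3Rp+1\le4Rp.$$
On $\mathcal E_u$ we have $\sum_r\Delta_r\le-Rp/2$. Markov's inequality, applied to the square of the sum, gives (3).

*Step 4: selecting a good seed.* Given $\omega$, define strings $u_0(\omega),\dots,u_s(\omega)$ as follows. The string $u_0$ is empty. Of the two one-bit extensions of $u_i$, let $u_{i+1}$ be the one that begins the labels of fewer seeds, with ties going to $0$. All seeds are counted, active or not.

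Let $S_i(\omega)$ be the set of seeds whose labels begin with $u_i(\omega)$. Then $|S_i(\omega)|\le2^{s-i}$. These strings and sets are computable from $\omega$ in polynomial time. In particular, the set
$$U_i=\{u_i(\omega)\mid\omega\in W^2\}$$
is obtainable for $i=s$.

Let $i$ be the largest index such that $|U_i|\le2^{s-i}/32$. It exists because $|U_0|=1$, and it is less than $s$. By maximality,
$$|U_s|\ge|U_{i+1}|>2^{s-i}/64.\tag{4}$$

By (3), the union of the events $\mathcal E_u$ for $u\in U_i$ has probability at most $1/2$. Together with (2), this shows that there is an $\omega$ for which every $u\in U_i$ begins the label of an active seed. This applies in particular to $u=u_i(\omega)$. Thus $S_i(\omega)$ contains a good seed $r^*$.

The seed $r^*$ can be computed from $\omega$, from $i$, and from its rank in $S_i(\omega)$. The pair $\omega$ consists of $2t$ members of $X$. The index $i$ is obtainable by Lemma 8. By (4), the rank is less than $64|U_s|$, so it is obtainable by Lemma 9 applied to $U_s$.

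Hence $r^*$ is obtainable, and so is $a_{r^*}(W)$. This is a set of strings of length $m=O(\log\ell)$. Inequality (1) and Lemma 9 complete the proof. ∎

So far the length $\ell$ has been given. The next lemma lets a tuple of infinite sequences determine a length by itself.

**Lemma 11.** *There are constants $k,n_0\ge1$ and a polynomial-time decidable set $P$ of $k$-tuples of strings of equal length such that:*

1. *for every $\bar x\in\mathbb B^k$, there is at most one $n$ with $\bar x{\upharpoonright}n\in P$;*
2. *if $n\ge n_0$ and $X\subseteq\{0,1\}^n$ is rich, then $X^k\cap P\ne\emptyset$.*

*Proof.* Let $f$ be the function given by Lemma 10. Consider tuples $(x,x',\bar y,\bar z)$ of strings of length $n$, where $\bar y$ and $\bar z$ have the arity of $f$. If $x\ne x'$, put
$$\ell=\delta(x,x')+1,\qquad e=f(\bar y{\upharpoonright}\ell).$$
The tuple belongs to $P$ if $x\ne x'$, $2^e\le n$ and $f(\bar z{\upharpoonright}2^e)=n$. This is decidable in polynomial time. For prefixes of fixed infinite sequences, the values $\ell$, $e$ and $f(\bar z{\upharpoonright}2^e)$ do not depend on $n$ once they are defined. This proves the first assertion.

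Let $X$ be rich and $n$ large. Choose $x\ne x'$ in $X$ with $\delta(x,x')$ maximal. The members of $X$ then have distinct prefixes of length $\ell$, so $2^\ell\ge|X|>n/8$. Thus $\ell$ is large and $\lfloor\log n\rfloor<\ell^2$. The set $X{\upharpoonright}\ell$ is rich, so we can choose $\bar y$ from $X$ with $e=\lfloor\log n\rfloor$. Likewise $X{\upharpoonright}2^e$ is rich and $n<(2^e)^2$, so we can choose $\bar z$ from $X$ with $f(\bar z{\upharpoonright}2^e)=n$. ∎

### 3.2 Axioms for Infinite Sequences

We introduce two sorts, $\mathtt{seq}$ and $\mathtt{pos}$. There are constants $o_0,\dots,o_{n_0}$ of sort $\mathtt{pos}$, binary predicates $\sqsubset$ and $\mathrm{Succ}$ on $\mathtt{pos}$, and a predicate $\mathrm{Bit}$ on $\mathtt{seq}\times\mathtt{pos}$. Let $\mathcal O$ be the finite clause set stating that:

- $\sqsubset$ is a strict total order with least element $o_0$;
- $\mathrm{Succ}(i,j)$ implies $i\sqsubset j$ and $\neg(i\sqsubset i'\wedge i'\sqsubset j)$;
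- $\mathrm{Succ}(o_i,o_{i+1})$ holds for each $i<n_0$.

The *standard model* of $\mathcal O$ has $\mathtt{seq}=\mathbb B$ and $\mathtt{pos}=\mathbb N$, with the evident relations.

In any model, call a position *reachable* if a finite $\mathrm{Succ}$-chain leads to it from $o_0$. The reachable positions form an initial segment of the order. We identify this segment with an initial segment of $\mathbb N$, on which $\mathrm{Succ}$ is the usual successor relation. For $x$ of sort $\mathtt{seq}$ and reachable $n$, the truth values of $\mathrm{Bit}(x,0),\dots,\mathrm{Bit}(x,n-1)$ define a string $x{\upharpoonright}n$.

A *test* is a polynomial-time decidable set of tuples of strings, where the arity is fixed and the strings in each tuple have equal length.

**Lemma 12.** *For every test $T$ there is a finite clause set $\mathcal H_T$ whose only new symbols are predicates, among them $\widehat T(\bar x,n)$, such that:*

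1. *in every model of $\mathcal O\cup\mathcal H_T$, if $n\ge1$ is reachable and $\bar x{\upharpoonright}n\in T$, then $\widehat T(\bar x,n)$ holds;*
2. *the standard model expands to a model of $\mathcal H_T$ in which $\widehat T(\bar x,n)$ holds exactly when $n\ge1$ and $\bar x{\upharpoonright}n\in T$.*

*Proof.* We use the usual encoding of a computation table. Take a deterministic one-tape machine that decides $T$, reads the strings on parallel tracks, and keeps its configuration after halting. Choose $d$ so that it uses fewer than $(n+1)^d$ steps and cells for all $n\ge1$.

Represent times and cells by $d$-tuples of positions that are at most $n$. The first tuple, the last tuple and the lexicographic successor relation are defined by quantifier-free formulas in $o_0$, $n$ and $\mathrm{Succ}$.

For each possible cell content $\gamma$, including the state if the head is present, introduce a predicate $C_\gamma(\bar x,n,\bar t,\bar s)$. Write implications that:

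- give the contents at time zero, using literals on $\mathrm{Bit}$ for the input cells;
- derive the next content of a cell from its present content and that of its neighbours;
- derive $\widehat T(\bar x,n)$ from a cell that contains the accepting state.

Guard each implication by $o_0\sqsubset n$ and by the condition that all its positions are at most $n$.

For reachable $n$, induction on time shows that every atom of the true computation table holds. This proves the first assertion. For the second, interpret the new predicates by the true tables and their outcomes. ∎

For a test $T$, let $T^\omega$ be the relation on $\mathbb B$ consisting of the tuples all of whose prefixes belong to $T$.

**Theorem 13.** *Let $T_1,\dots,T_m$ be tests. There is a finite clause set $\mathcal S$ on the sorts $\mathtt{seq}$ and $\mathtt{pos}$, with predicates $\mathsf T_1,\dots,\mathsf T_m$ on $\mathtt{seq}$, such that:*

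1. *its only function symbols are constants of sort $\mathtt{pos}$ and one symbol $\nu:\mathtt{seq}^k\to\mathtt{pos}$;*
2. *it has a model in which $\mathtt{seq}=\mathbb B$ and each $\mathsf T_i$ is $T_i^\omega$;*
3. *for each finite model $J$ there are a length $\ell$ and a map $c:\mathtt{seq}^J\to\{0,1\}^\ell$ that takes at most $\ell/8$ values and sends every tuple of $\mathsf T_i^J$ into $T_i$, for all $i$.*

*Proof.* Let $P$ be given by Lemma 11, and let $Q_i$ be the complement of $T_i$. The set $\mathcal S$ consists of $\mathcal O$, $\mathcal H_P$, the sets $\mathcal H_{Q_i}$, and the clauses
$$\widehat P(\bar x,n)\Rightarrow\mathrm{Succ}(n,\nu(\bar x)),\tag{5}$$
$$\mathsf T_i(\bar x)\Rightarrow\neg\widehat{Q_i}(\bar x,n).\tag{6}$$

Expand the standard model as in Lemma 12, and interpret $\mathsf T_i$ as $T_i^\omega$. Put $\nu(\bar x)=n+1$ if $\bar x{\upharpoonright}n\in P$, and $\nu(\bar x)=0$ if there is no such $n$. This is well defined by Lemma 11, and all the clauses hold.

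Now let $J$ be a finite model. Let $n\ge n_0$ be its largest reachable position, and put $X=\{x{\upharpoonright}n\mid x\in\mathtt{seq}^J\}$. If $X$ were rich, Lemmas 11 and 12 would give a tuple $\bar x$ satisfying $\widehat P(\bar x,n)$. By (5), the position $n$ would have a successor, which is a contradiction.

Hence $|X{\upharpoonright}\ell|\le\ell/8$ for some $\ell\le n$. Since $X$ is nonempty, $\ell\ge8$. Put $c(x)=x{\upharpoonright}\ell$. By (6) and Lemma 12, this map has the required property. ∎

### 3.3 Digits of Real Numbers

**Definition 14.** For $\xi\in\mathbb R$ and $i\in\mathbb Z$, put $\xi_i=\lfloor2^{-i}\xi\rfloor\bmod2$, and let
$$\mathrm{code}(\xi)=(\xi_0,\xi_{-1},\xi_1,\xi_{-2},\dots)\in\mathbb B.$$
Given a length $\ell$, put $j=\lfloor\ell/2\rfloor$ and $M=2^j$. For a string $a$ of length $\ell$, name its first $2j$ bits $a_0,a_{-1},\dots,a_{j-1},a_{-j}$, and put
$$\langle a\rangle=\sum_{i=-j}^{j-1}a_i2^{i+j}\in\mathbb Z/M^2\mathbb Z.$$
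We define three tests, computing modulo $M^2$:

- $\mathit{Sum}(a,b,c)$ holds if $\langle c\rangle-\langle a\rangle-\langle b\rangle\in\{0,1\}$;
- $\mathit{Near}(a,b)$ holds if $\langle b\rangle-\langle a\rangle\in\{0,1,\dots,M\}$;
- $\mathit{Unit}(a,b)$ holds if $\langle b\rangle-\langle a\rangle=M$.

**Proposition 15.** *The codes of $\xi,\eta,\xi+\eta$ satisfy $\mathit{Sum}^\omega$. The codes of $\xi,\eta$ satisfy $\mathit{Near}^\omega$ if $0\le\eta-\xi\le1$, and $\mathit{Unit}^\omega$ if $\eta-\xi=1$.*

*Proof.* We have $\langle\mathrm{code}(\xi){\upharpoonright}\ell\rangle\equiv\lfloor M\xi\rfloor\pmod{M^2}$. The assertions follow from the corresponding properties of the floor function. ∎

### 3.4 Main Proof

*Proof of Theorem 6.* We first give axioms with three sorts, and then remove the auxiliary sorts.

*The axioms.* Apply Theorem 13 to the three tests of Definition 14. This gives a set $\mathcal S$ with predicates $\mathsf{Sum}$, $\mathsf{Near}$ and $\mathsf{Unit}$. Add the sort $\mathtt{real}$, the predicates $\mathrm{Add}$ and $<$, and a four-place predicate written $(u,v)\preceq(p,q)$. Add also a function $\kappa:\mathtt{real}^3\to\mathtt{seq}$, written $\kappa_{pq}(u)$.

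Let $\mathcal A_1$ consist of $\mathcal S$, of clauses saying that $<$ is a strict total order and that $\preceq$ is a total preorder on pairs, and of
$$\begin{aligned}
p<q\wedge\mathrm{Add}(u,v,w)&\;\Rightarrow\;\mathsf{Sum}(\kappa_{pq}(u),\kappa_{pq}(v),\kappa_{pq}(w)),\\
p<q\wedge u<v\wedge(u,v)\preceq(p,q)&\;\Rightarrow\;\mathsf{Near}(\kappa_{pq}(u),\kappa_{pq}(v)),\\
p<q&\;\Rightarrow\;\mathsf{Unit}(\kappa_{pq}(p),\kappa_{pq}(q)).
\end{aligned}$$

Over $\mathbb R$, interpret $(u,v)\preceq(p,q)$ as $v-u\le q-p$. For $p<q$, put $\kappa_{pq}(u)=\mathrm{code}(u/(q-p))$, and define $\kappa$ arbitrarily elsewhere. By Theorem 13 and Proposition 15, this gives a model of $\mathcal A_1$.

*Finite models.* Let $J$ be a finite model of $\mathcal A_1$, and take $\ell$ and $c$ from Theorem 13. Let $Z$ be the image of $c$, and put $N=|Z|$. Since $\ell\ge8N$, the number $M$ of Definition 14 satisfies
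$$M\ge16^N>(N+1)3^N.\tag{7}$$
Let $\pi:\mathbb Z^Z\to\mathbb Z/M^2\mathbb Z$ be the group homomorphism that sends the basis vector indexed by $z$ to $\langle z\rangle$.

Fix $p<q$ in $J$. Let $e(u)$ be the basis vector indexed by $c(\kappa_{pq}(u))$. Let $\Gamma$ consist of the vectors:

- $\pm(e(w)-e(u)-e(v))$, whenever $\mathrm{Add}(u,v,w)$ holds;
- $e(v)-e(u)$, whenever $u<v$ and $(u,v)\preceq(p,q)$.

Each vector in $\Gamma$ has $\ell_1$-norm at most $3$, and its image under $\pi$ is represented by an integer between $-1$ and $M$. The vector $\gamma_0=e(q)-e(p)$ satisfies $\pi(\gamma_0)=M$.

We claim that $-\gamma_0$ is not in the convex cone generated by $\Gamma$. Otherwise, by Carathéodory's theorem, it is a nonnegative combination of linearly independent vectors $\gamma_1,\dots,\gamma_t\in\Gamma$, with $t\le N$. A determinant is bounded by the product of the $\ell_1$-norms of its columns. Cramer's rule therefore gives integers $0\le D_i\le3^N$, with $D_0\ge1$, such that
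$$D_0\gamma_0+D_1\gamma_1+\dots+D_t\gamma_t=0.$$
Applying $\pi$, we find that $M^2$ divides an integer of the form
$$D_0M+\sum_{i=1}^tD_i\varepsilon_i,\qquad-1\le\varepsilon_i\le M.$$
This integer is at least $M-N3^N$ and at most $(N+1)3^NM$. By (7), it lies strictly between $0$ and $M^2$. This contradiction proves the claim.

By Farkas' lemma, there is a rational linear form $\varphi$ that is nonnegative on $\Gamma$ and positive on $\gamma_0$. Put $h_{pq}(u)=\varphi(e(u))$. This map preserves $\mathrm{Add}$ and satisfies $h_{pq}(p)<h_{pq}(q)$. It also satisfies $h_{pq}(u)\le h_{pq}(v)$ whenever $u<v$ and $(u,v)\preceq(p,q)$.

List the pairs $(p,q)$ with $p<q$ in nondecreasing order for $\preceq$. Start with $h=0$. For each pair in turn, add to $h$ a positive rational multiple of $h_{pq}$ large enough to make $h(p)<h(q)$. This preserves the strict inequalities already obtained for earlier pairs. The final map is strictly increasing and preserves $\mathrm{Add}$.

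*Removing the auxiliary sorts.* Equality on $\mathtt{seq}$ does not occur in $\mathcal A_1$. Replace equality on $\mathtt{pos}$ by a predicate $\approx$, and add clauses saying that $\approx$ is an equivalence relation compatible with every predicate. No function has an argument of sort $\mathtt{pos}$, so no other congruence axiom is needed.

Terms whose variables are all of sort $\mathtt{real}$ have finitely many shapes: a variable, $\kappa(\cdot,\cdot,\cdot)$, a constant $o_i$, or $\nu(\kappa(\cdot,\cdot,\cdot),\dots,\kappa(\cdot,\cdot,\cdot))$. In every clause, replace the variables of sort $\mathtt{seq}$ or $\mathtt{pos}$ by shapes of the same sort in all possible ways, filling the holes with fresh real variables.

Then replace each atom $Q(t_1,\dots,t_r)$ having an argument of an auxiliary sort by $Q_\tau(\bar u)$. Here $\tau$ lists the shapes of the $t_i$, the tuple $\bar u$ lists their variable occurrences, and $Q_\tau$ is a new predicate. Let $\mathcal A$ be the resulting finite set of function-free clauses.

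A model of $\mathcal A_1$ gives a model of $\mathcal A$ by evaluating the original atoms. This proves the first assertion. Conversely, a finite model of $\mathcal A$ gives a finite model of $\mathcal A_1$ with the same real elements and the same $\mathrm{Add}$ and $<$. Its auxiliary sorts consist of the formal terms over these elements, with $\mathtt{pos}$ taken modulo $\approx$. The second assertion follows. ∎

## 4 Applications

### 4.1 A Nesting-Complete Procedure

For a set $T$ of terms of sort $\mathtt{real}$, put
$$\mathrm{Def}(T)=\{\mathrm{Add}(0,0,0),\ 0<1\}\cup\{\mathrm{Add}(t,t',t+t')\mid t+t'\in T\}.$$

**Lemma 16.** *Let $G$ be a possibly infinite set of ground clauses on $0,1,+,<$ and free constants. Let $T$ be a subterm-closed set of ground terms containing $0$, $1$ and the terms of $G$. The following are equivalent:*

1. *$G$ is satisfiable in an ordered abelian group with $0<1$;*
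2. *$G\cup\mathrm{Def}(T)\cup\mathcal A$ is satisfiable with all symbols other than equality uninterpreted;*
3. *there is a map from $T$ to a model of $\mathcal A$ under which all clauses of $G\cup\mathrm{Def}(T)$ are true.*

*Proof.* Assume the first condition. Every finite subset of $G$ is satisfiable in $\mathbb R$. By Theorem 6, it is satisfiable together with $\mathrm{Def}(T)\cup\mathcal A$. Compactness gives the second condition, which clearly implies the third.

Assume the third condition, with map $t\mapsto t^J$, and let $G_0\subseteq G$ be finite. The images of $0$, $1$ and the subterms of $G_0$ form a finite substructure. It satisfies $\mathcal A$, because these clauses are function-free. Take $h$ from Theorem 6. We have $h(0^J)=0<h(1^J)$, and we rescale so that $h(1^J)=1$.

Give each free constant $a$ of $G_0$ the value $h(a^J)$. By induction, using $\mathrm{Def}(T)$, each subterm $t$ of $G_0$ has value $h(t^J)$. Since $h$ preserves and reflects equality and order, $G_0$ holds in $\mathbb Q$. Compactness gives the first condition. ∎

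Let $S$ be a clause set of $\mathcal L[\mathcal B]$. Let $T_S$ consist of $0$, $1$ and the subterms of sort $\mathtt{real}$ in $S$. Put
$$S^*=S\cup\mathrm{Def}(T_S)\cup\mathcal A.$$

**Theorem 17.** *Let $\mathcal B$ be any base specification, and let $S$ be a clause set of $\mathcal L[\mathcal B]$. A base interpretation extends to an $\mathcal L[\mathcal B]$-model of $S$ if and only if it extends to a model of $S^*$ in which all nesting symbols are uninterpreted.*

*Proof.* Substitute elements of the base interpretation for the base variables in all possible ways, and evaluate the base literals. Regard each array symbol applied to a tuple of elements as a free constant. Apply Lemma 16 to the resulting instances of $S$ and of $T_S$. ∎

Let $\mathcal N_{\mathcal A}$ be the nesting specification that admits all interpretations, and whose clause sets consist of clauses of $\mathcal A$ and of clauses without real variables. Thus $S^*$ is a clause set of $\mathcal N_{\mathcal A}[\mathcal B]$, the added clauses having empty base parts.

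For a set $S'$ in which base variables have been instantiated, define $\Theta_{\mathcal A}(S')$ as follows. Replace the real variables, in all possible ways, by $0$ or by ground real terms occurring in $S'$.

**Proposition 18.** *The procedure $\Theta_{\mathcal A}$ is terminating and nesting-complete for $\mathcal N_{\mathcal A}$. Its output has polynomial size.*

*Proof.* The size bound holds because $\mathcal A$ is fixed. Monotonicity is immediate. A replacement $\alpha$ of base terms sends the real subterms of $S'$ to real subterms of $\alpha(S')$, which gives invariance.

Take a model of $\Theta_{\mathcal A}(S')$. Restrict its real sort to the values of the terms used for instantiation. Whenever a function would leave this set, let it return the value of $0$ instead. The ground terms of $S'$ keep their values. Its non-ground clauses are function-free and have been instantiated with terms for all the remaining elements. The restricted structure is therefore a model of $S'$. The converse is clear. ∎

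This answers the question of the introduction. The procedure $\Theta_{\mathcal A}$ meets the hypothesis of the combination theorem of [EP], so it can be combined with any base-complete procedure in the sense of that paper. The resulting ground problem involves only the base theory and uninterpreted symbols.

### 4.2 Reduction to Boolean Arrays

Theorem 17 requires no instantiation procedure for the base theory. Neither does the following consequence.

**Corollary 19.** *A finite clause set $S$ of $\mathcal L[\mathcal B]$ can be transformed in polynomial time into a clause set $S^\circ$ such that:*

1. *the only non-base symbols of $S^\circ$ are free predicates, applied to base variables;*
2. *every base part in $S^\circ$ is empty or is a base part in $S$;*
3. *a base interpretation extends to a model of $S^\circ$ if and only if it extends to an $\mathcal L[\mathcal B]$-model of $S$.*

*Proof.* The *shape* of a term in $T_S$ is obtained by replacing each variable occurrence with a hole. In $S^*$, replace equality on $\mathtt{real}$ by a predicate $\approx$. Add clauses saying that it is an equivalence relation compatible with the predicates on $\mathtt{real}$.

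Instantiate real variables with shapes in all possible ways, filling the holes with fresh base variables. As in Section 3.4, replace each atom on real terms by a new predicate, indexed by the original predicate and the shapes, and applied to the variable occurrences. The number of real variables per clause is bounded by a constant. Hence the resulting set $S^\circ$ is computed in polynomial time.

A model of $S^*$ gives a model of $S^\circ$ by evaluating the original atoms. With Theorem 17, this proves one direction. Conversely, take a model of $S^\circ$, and fill the shapes with base elements in all possible ways. These formal terms, taken modulo $\approx$, form a model of $\mathcal A$. The third condition of Lemma 16 then holds for the instances considered in the proof of Theorem 17. This proves the other direction. ∎

For example, Voigt [Voi, Theorems 13 and 20] proves that satisfiability is decidable for free predicates on real indices with two kinds of guards. The first kind consists of comparisons of variables with each other and with ground linear terms. The second allows difference constraints on explicitly bounded variables, with rational constants. By Corollary 19, both results extend to arrays of any dimension with elements in $\mathcal L$.

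### 4.3 Linear Programming and Strict NP

A relation on $\mathbb R$ is *semilinear* if it is defined by a Boolean combination of linear inequalities with rational coefficients. A homomorphism is *strong* if it also preserves the complements of the relations in the signature.

**Corollary 20.** *Let $\mathbf M$ be a structure on $\mathbb R$ with finitely many semilinear relations. The class of finite structures that admit a homomorphism to $\mathbf M$ is definable in SNP. The same holds for strong homomorphisms and for embeddings.*

*Proof.* Take the finite input structure as the base interpretation, and let $a$ be a unary array symbol. For each relation $R$, defined in $\mathbf M$ by $\varphi_R$, let $S$ contain
$$R(i_1,\dots,i_r)\Rightarrow\varphi_R(a(i_1),\dots,a(i_r)).$$
For strong homomorphisms, add the converse implications. For embeddings, also add $a(i)=a(j)\Rightarrow i=j$.

There are finitely many ground instances, so satisfiability in $\mathcal L$ coincides with satisfiability over $\mathbb R$. By Corollary 19, the required sentence is obtained from $S^\circ$ by quantifying its free predicates existentially. ∎

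The relations $x+y=z$, $x\le y$ and $x=1$ give linear programming feasibility. Strong homomorphisms for the relation $x-y\le z-w$ give the class studied by Scott and Suppes. Their theorem shows that auxiliary predicates cannot be omitted from Corollary 20.

## 5 Discussion

Nesting-completeness and termination allow only finitely many shapes of terms, and we have shown that this is enough for linear real arithmetic. The result concerns what instantiation can express, and it does not give a practical solver. The set $\mathcal A$ encodes the computations of two extractors, and we have not tried to limit its number of variables. It would be interesting to find a small axiom set with a direct arithmetic meaning.

Theorem 13 is not specific to addition. It can be applied to other theories whose constraints are testable in polynomial time on prefixes of infinite codes. One then has to show that an approximate solution with few distinct values yields an exact one.

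Our argument for that step covers neither the integer elements nor the nonlinear real elements considered in [EP]. For real closed fields, a counterpart of Theorem 6 with multiplication, and with $\mathbb R$ in place of $\mathbb Q$, would put the existential theory of the reals in NP. For Presburger arithmetic there is no such obstacle, but Farkas' lemma produces rational solutions and does not ensure integrality. We do not know whether solvability of linear systems over $\mathbb Z$ is definable in SNP.

## References

[ADH] M. Anderson, A. Dawar, and B. Holm. Solving linear programs without breaking abstractions. *Journal of the ACM*, 62(6), 2015.

[BMS] A. R. Bradley, Z. Manna, and H. B. Sipma. What's decidable about arrays? In *VMCAI*, LNCS 3855, 2006.

[CZ] E. Chattopadhyay and D. Zuckerman. Explicit two-source extractors and resilient functions. *Annals of Mathematics*, 189(3), 2019.

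[EP] M. Echenim and N. Peltier. Instantiation schemes for nested theories. arXiv:1107.4937, 2011. Journal version in *ACM Transactions on Computational Logic*, 2013.

[EHR] P. Erdős, A. Hajnal, and R. Rado. Partition relations for cardinal numbers. *Acta Mathematica Academiae Scientiarum Hungaricae*, 16, 1965.

[Fag] R. Fagin. Generalized first-order spectra and polynomial-time recognizable sets. In *Complexity of Computation*, SIAM–AMS Proceedings 7, 1974.

[FV] T. Feder and M. Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction: a study through Datalog and group theory. *SIAM Journal on Computing*, 28(1), 1998.

[Fei] U. Feige. Noncryptographic selection protocols. In *FOCS*, 1999.

[GS] A. Gabizon and R. Shaltiel. Increasing the output length of zero-error dispersers. *Random Structures & Algorithms*, 40(1), 2012.

[Gan] H. Ganzinger. Relating semantic and proof-theoretic concepts for polynomial time decidability of uniform word problems. In *LICS*, 2001.

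[GUV] V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, 56(4), 2009.

[Li13] X. Li. New independent source extractors with exponential improvement. In *STOC*, 2013.

[Li23] X. Li. Two source extractors for asymptotically optimal entropy, and (many) more. In *FOCS*, 2023. Theorem numbers refer to arXiv:2303.06802.

[SS] D. Scott and P. Suppes. Foundational aspects of theories of measurement. *Journal of Symbolic Logic*, 23(2), 1958.

[SB] S. A. Seshia and R. E. Bryant. Deciding quantifier-free Presburger formulas using parameterized solution bounds. *Logical Methods in Computer Science*, 1(2), 2005.

[Sof] V. Sofronie-Stokkermans. Hierarchic reasoning in local theory extensions. In *CADE*, LNCS 3632, 2005.

[Str] O. Strichman. On solving Presburger and linear arithmetic with SAT. In *FMCAD*, 2002.

[Voi] M. Voigt. The Bernays–Schönfinkel–Ramsey fragment with bounded difference constraints over the reals is decidable. In *FroCoS*, 2017. Theorem numbers refer to arXiv:1706.08504.
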